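\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}
\numberwithin{equation}{section}
\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EF}{\mathbb{E}_{\mathcal F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\prto}{\xrightarrow[N\to\infty]{\textup{prob.}}}

\title{Optimal matrix-vector solvers for shifted Ginibre systems\\
with independent right hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far one can improve on GMRES for the system $(I+\sigma G)x=b$, where $G$ is an $N\times N$ complex Ginibre matrix and $b$ is an independent unit vector. For fixed $\sigma>0$ and $k$, and $N\to\infty$, we find exactly the smallest residual attainable from $o(N)$ products with the matrix and its adjoint, made in $k$ adaptive steps. Without the adjoint, GMRES is optimal. With it, the optimum is attained by a short recurrence using two products per step. At $\sigma=1$ this optimum is asymptotic to $\sqrt6/k$, whereas the GMRES and LSQR residuals have orders $k^{-1/2}$ and $k^{-2/3}$. At $\sigma=1$ we also show that the best residual after $m$ products has order $1/m$, for all $m$ up to a small multiple of $\sqrt N$.
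\end{abstract}

\noindent\textbf{Key words.} GMRES, LSQR, random matrices, matrix-vector complexity, lower bounds

\noindent\textbf{AMS subject classifications.} 65F10, 68Q17, 68Q25, 60B20

\section{Introduction}

An iterative solver for $Ax=b$ typically sees the matrix only through its products with vectors. For non-Hermitian $A$ there are two standard ways to spend these products. GMRES \cite{SS} uses $A$ alone and minimizes the residual over vectors $p(A)b$, with $p$ a polynomial of given degree. LSQR \cite{PS} alternates between $A$ and $A^*$ and minimizes over vectors $A^*p(AA^*)b$. Neither method dominates the other \cite{NRT}. Both use few of the available vectors, since any word in $A$ and $A^*$ could be applied to $b$. Other ways of mixing the two matrices have been proposed \cite{SSY,EI}, but the best use of the products is seldom known.

Chen, Greenbaum, and Trogdon \cite{CGT} found a non-normal model on which GMRES can be analyzed exactly. Let $A=I+\sigma G$, where $G$ is an $N\times N$ complex Ginibre matrix, and let $b$ be an independent unit vector. Their Theorem 3.1 says that the residual after a fixed number $k$ of GMRES steps obeys
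\begin{equation}\label{eq:gmres}
\|r^{(k)}\|\prto \frac{\sigma^k}{\sqrt{h_k}},\qquad h_k:=1+\sigma^2+\dots+\sigma^{2k}.
\end{equation}
They state this for $\sigma<1$, and their calculation applies to every $\sigma>0$. As a statement about GMRES, \eqref{eq:gmres} cannot be sharpened. We ask how far it can be improved by changing the algorithm.

Most lower bounds for matrix-vector algorithms concern the worst case over a class of matrices. Braverman et al.\ \cite{BHSW} treated positive definite systems. Derezi\'nski, Epperly, and Meyer \cite{DEM} showed that order $\kappa\log(1/\delta)$ products can be needed to reach residual $\delta$ at condition number $\kappa$, so that LSQR is optimal in the worst case. They also showed that order $N$ products can be needed without the adjoint; see \cite{HHT} for related limitations. Chen et al.\ \cite{CEMMU} showed that GMRES has optimal order among adjoint-free methods for normal matrices with a given condition number and angular eigenvalue gap. These results rely on matrices designed to be hard, and they do not determine what is possible for $I+\sigma G$.

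For the average case, Domingo-Enrich, Pedregosa, and Scieur \cite{DPS} derived optimal polynomial methods for random normal matrices. The closest precedent for our exact result is in statistics. Celentano, Montanari, and Wu \cite{CMW,MW} proved that approximate message passing is optimal among first order methods, at each fixed iteration, for low rank estimation and regression with Gaussian data. We borrow two tools from the message passing literature: Gaussian conditioning and the Onsager correction \cite{Bol,BM}. The former was used for query lower bounds in \cite{SER}.

In this paper we find the best possible replacement for \eqref{eq:gmres} among all methods making $o(N)$ products in $k$ steps. Without the adjoint it is \eqref{eq:gmres} itself. With the adjoint it is given by a scalar recurrence, and for $\sigma\le1$ it lies within a factor of five of $\sigma^k/h_k$. At $\sigma=1$, where the limiting spectrum touches the origin, both GMRES and LSQR lose a power of $k$ against the optimum. We then let the number of products grow with $N$. Throughout, arithmetic is exact, the entries are Gaussian, $b$ is independent of $G$, and accuracy is measured by the residual.

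\section{Preliminaries}

Here we fix notation, define the class of algorithms, and collect the Gaussian facts we need.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. The letter $C$ denotes absolute constants.

The entries of $G$ are independent, centered, circularly symmetric complex Gaussians with $\EE|G_{ij}|^2=1/N$, and $A=I+\sigma G$ with $\sigma>0$. After conditioning on $b$, we may take it to be a deterministic unit vector.

\subsection{Matrix-vector methods}

A \emph{right query} $v$ returns $Av$, and a \emph{left query} $u$ returns $A^*u$. A \emph{$k$-step method} submits $k$ successive batches of queries. Each batch is an arbitrary measurable function of the earlier answers and of private randomness independent of $G$. The method knows $b$, $\sigma$, $k$, and $N$. It is \emph{adjoint-free} if it makes no left queries.

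At the end, the method outputs a vector $x$ in the span of its right queries, and we put $r=b-Ax$. With this convention, $k$ iterations of GMRES form a $k$-step method with $k$ queries. An arbitrary output can be accommodated by one further query.

At any stage, let $R$ and $L$ be the spans of the right and left queries so far. Let $\mathcal F$ be the sigma-algebra generated by the answers and the private randomness, and write $\EF$ for conditional expectation. The known parts of $G$ and $A$ are
\[
M:=G-P_L^\perp GP_R^\perp=GP_R+P_LGP_R^\perp,\qquad \bar A:=I+\sigma M.
\]
Thus $\bar A=A$ on $R$, and $\bar A^*=A^*$ on $L$. A prime marks the value of a quantity after the next batch. The following lemma is standard \cite{Bol,BM,SER}.

\begin{lemma}\label{lem:cond}
Given $\mathcal F$, the matrix $G-M$ has the law of $P_L^\perp \widetilde GP_R^\perp$, where $\widetilde G$ is an independent copy of $G$.
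\end{lemma}

\begin{proof}
Use induction on the batches. The spaces $R'$ and $L'$ are $\mathcal F$-measurable. Hence $M'-M$ and $G-M'$ are the components of the conditionally isotropic Gaussian $G-M$ in two $\mathcal F$-measurable spaces of matrices, which are orthogonal in the Frobenius inner product. These components are conditionally independent, and the new answers reveal exactly the first.
\end{proof}

\subsection{Gaussian facts}

Let $\Gamma_n$ be a gamma variable of shape $n$ and scale one, so that $\EE\,\Gamma_n^{-1}=1/(n-1)$. Suppose $H$ is $n\times l$, with $n\ge l$ and entries distributed like those of $G$. Then, for a fixed vector $e$,
\begin{equation}\label{eq:wishart}
e^*(H^*H)^{-1}e\stackrel{\text{dist.}}{=}\|e\|^2N/\Gamma_{n-l+1}.
\end{equation}
Indeed, by unitary invariance it suffices to consider the first diagonal entry of $(H^*H)^{-1}$. This is the inverse squared distance of the first column of $H$ from the span of the others.

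Let $g$ be a centered circularly symmetric Gaussian vector, and let $f$ be a vector-valued polynomial in $g$ alone or in $\bar g$ alone. Then
\begin{equation}\label{eq:subh}
\EE f(g)=f(0),\qquad \EE\log\|f(g)\|\ge\log\|f(0)\|.
\end{equation}
Both follow by averaging over the phase of $g$, since $\zeta\mapsto\log\|f(\zeta g)\|$ is subharmonic.

\section{Optimal methods on random systems}

The optimal convergence curve is described by the sequence
\begin{equation}\label{eq:a}
a_0=1,\qquad a_{n+1}=\frac{a_n}{\sigma^2}+\frac{a_0+a_1+\dots+a_n}{a_n}.
\end{equation}
Replacing the last fraction by $1$ would give $\sigma^{-2n}h_n$, the inverse square of the GMRES limit \eqref{eq:gmres}. Hence $a_k^{-1/2}$ is strictly below that limit for every $k\ge2$. In Section~\ref{sec:alg} we construct a method with this residual.

\begin{restatable}{theorem}{ThmUpper}\label{thm:upper}
Fix $\sigma>0$ and $k\ge1$. The recurrence \eqref{eq:alg} defines a $k$-step method, with at most one right query and one left query per step, for which
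\[
\|r\|\prto a_k^{-1/2}.
\]
\end{restatable}

In Section~\ref{sec:lower} we show that large batches, randomization, and nonlinear processing give no further improvement.

\begin{restatable}{theorem}{ThmLower}\label{thm:lower}
Fix $\sigma>0$ and $k\ge1$. For every sequence of $k$-step methods making $o(N)$ queries, and every $\epsilon>0$,
\[
\lim_{N\to\infty}\PP\big[\|r\|\ge a_k^{-1/2}-\epsilon\big]=1.
\]
For adjoint-free methods, the same holds with $\sigma^k/\sqrt{h_k}$ in place of $a_k^{-1/2}$.
\end{restatable}

The next theorem, proved in Section~\ref{sec:rates}, measures the value of the adjoint.

\begin{restatable}{theorem}{ThmRates}\label{thm:rates}
For all $0<\sigma\le1$ and $k\ge0$,
\[
\sigma^k/h_k\le a_k^{-1/2}\le 5\sigma^k/h_k.
\]
As $k\to\infty$, we have $a_k^{-1/2}\sim\sqrt6/k$ for $\sigma=1$, and $a_k^{-1/2}\sim\sqrt{2(1-\sigma^{-2})/k}$ for fixed $\sigma>1$.
\end{restatable}

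For $\sigma<1$, the rate $\sigma^k$ found in \cite{CGT} is therefore optimal, but the prefactor for large $k$ can be lowered from $\sqrt{1-\sigma^2}$ to order $1-\sigma^2$. Since our steps use two products, this saves products only near $\sigma=1$. At $\sigma=1$ the saving is polynomial. In the large $N$ limit, residual $\delta$ costs order $\delta^{-2}$ products with GMRES, order $\delta^{-3/2}$ with LSQR (see Appendix~\ref{sec:lsqr}), and order $\delta^{-1}$ with \eqref{eq:alg}.

In Section~\ref{sec:finite} we count individual queries and allow their number to grow with $N$.

\begin{restatable}{theorem}{ThmFinite}\label{thm:finite}
Let $\sigma=1$. There is an absolute constant $C$ such that, for all $N,m\ge1$, the following hold for methods making at most $m$ queries in any number of steps.
\begin{enumerate}
\item[(a)] Every method satisfies $\PP[\|r\|\le t/m]\le C(t^2+m/\sqrt N)$ for all $t>0$.
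\item[(b)] Every adjoint-free method satisfies $\PP[\|r\|\le t/\sqrt m]\le C(t^2+m/\sqrt N)$ for all $t>0$.
\item[(c)] Some method satisfies $\PP[\|r\|\ge t/m]\le C(t^{-2}+m/\sqrt N)$ for all $t>0$.
\end{enumerate}
\end{restatable}

So, for $\sigma=1$ and $\delta$ between a large multiple of $N^{-1/2}$ and $1/2$, order $1/\delta$ products are necessary and sufficient to reach residual $\delta$ with probability $2/3$. Without the adjoint, at least order $\min\{\delta^{-2},\sqrt N\}$ are necessary. Beyond the scale $\sqrt N$, convergence becomes superlinear.

\begin{restatable}{theorem}{ThmLong}\label{thm:long}
Let $0<\sigma\le1$ and $1\le m\le (N-2)/4$. Every method making at most $m$ queries satisfies
\[
\EE\log\|r\|\ge m\log\sigma-\frac{m(m+2)}{N}-\frac32\log N,
\]
while GMRES satisfies $\EE\log\|r^{(m)}\|\le m\log\sigma-m(m+1)/(4N)$.
\end{restatable}

In particular, for $\sigma=1$ and $\sqrt{N\log N}\le m\le(N-2)/4$, the expected number of digits gained has order $m^2/N$ both for GMRES and for the best method.

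The proofs use a splitting $a_n=\alpha_n+\beta_n$, where
\begin{equation}\label{eq:ab}
\alpha_0=0,\quad\beta_0=1,\qquad
\alpha_{n+1}=\frac{\alpha_n+\beta_n}{\sigma^2},\quad
\beta_{n+1}=1+\frac{\sigma^2\alpha_n\beta_n}{\alpha_n+\beta_n}.
\end{equation}
To see that this agrees with \eqref{eq:a}, define $a_n$ as $\alpha_n+\beta_n$. Then $\beta_1=1$ and $a_n\beta_{n+1}=a_n+a_{n-1}\beta_n$ for $n\ge1$, so $a_n\beta_{n+1}=a_0+\dots+a_n$. The map in \eqref{eq:ab} is nondecreasing in both variables, and $\alpha_1\ge\alpha_0$, $\beta_1\ge\beta_0$. Hence $\alpha_n$, $\beta_n$, and $a_n$ are nondecreasing.

\section{A short recurrence using the adjoint}\label{sec:alg}

Fix $k$, and for $0\le j\le k$ put
\[
\theta_j=\alpha_{k-j}/a_{k-j},\qquad \gamma_j=1-1/\beta_{k-j}.
\]
Start from $u_0=b$ and $v_0=0$, and take all terms with index $-1$ to be zero. The recurrence is
\begin{equation}\label{eq:alg}
\begin{aligned}
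x_j&=\theta_ju_j+v_j, & u_{j+1}&=-\sigma Gx_j+\gamma_{j-1}w_{j-1},\\
w_j&=u_j-x_j,\qquad & v_{j+1}&=\gamma_j\big(\sigma^{-1}G^*w_j+(1-\theta_j)x_{j-1}\big),
\end{aligned}
\end{equation}
and the output is $x=x_0+\dots+x_{k-1}$. Since $\sigma G=A-I$, computing $x$ takes $k-1$ steps with one query on each side. The last step queries $x$. The coefficients depend on the final index $k$, and only a bounded number of vectors need be stored.

We have $\theta_k=\gamma_{k-1}=\gamma_k=0$, so $x_k=0$ and $w_k=u_k$. Summing the equation for $u_{j+1}$ over $0\le j<k$ gives
\begin{equation}\label{eq:res}
b-Ax=\sum_{j=0}^k(u_j-x_j)-\sum_{j=0}^{k}\gamma_jw_j=\sum_{j=0}^k\frac{w_j}{\beta_{k-j}}.
\end{equation}

To evaluate the norm, we pass to the usual limiting model. Take a Hilbert space with an orthonormal basis indexed by the finite words in $\{1,2\}$, and let $\Omega$ be the empty word. Let $\ell_i$ prepend the letter $i$, so that $\ell_i^*\ell_j=\delta_{ij}I$ and $\ell_i^*\Omega=0$. Put $c=\ell_1+\ell_2^*$. By Voiculescu's theorem \cite{Voi,HP}, every noncommutative polynomial $f$ satisfies
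\[
N^{-1}\operatorname{tr}f(G,G^*)\prto\langle f(c,c^*)\Omega,\Omega\rangle .
\]
By unitary invariance we may take $b$ uniform on the sphere. For a fixed matrix $B$, the variable $b^*Bb$ then has mean $N^{-1}\operatorname{tr}B$ and variance at most $N^{-2}\|B\|_F^2$. Consequently
\begin{equation}\label{eq:free}
\|f(G,G^*)b\|\prto\|f(c,c^*)\Omega\|.
\end{equation}
It therefore suffices to run \eqref{eq:alg} with $c$ and $\Omega$ in place of $G$ and $b$.

In this model the recurrence simplifies to
\begin{equation}\label{eq:create}
u_{j+1}=-\sigma\ell_1x_j,\qquad v_{j+1}=\sigma^{-1}\gamma_j\ell_2w_j.
\end{equation}
Indeed, the corresponding formulas for $u_j$ and $v_j$ imply
\[
\ell_2^*x_j=\sigma^{-1}\gamma_{j-1}w_{j-1},\qquad \ell_1^*w_j=-\sigma(1-\theta_j)x_{j-1},
\]
and these identities also hold for $j=0$. The terms with index $j-1$ in \eqref{eq:alg}, which are the Onsager corrections, cancel exactly these contributions. This proves \eqref{eq:create} by induction. It follows that $u_j\perp v_j$ and that $w_j$ is supported on words of length $j$. In particular, the last sum in \eqref{eq:res} is orthogonal.

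For $0\le j<k$ and $n=k-j$, define
\[
E_j:=\frac{\|x_j\|^2}{\alpha_n}+\frac{\|w_j\|^2}{\beta_n}
=\frac{\|u_j\|^2}{a_n}+\frac{\sigma^2\|v_j\|^2}{\beta_{n+1}-1}.
\]
The equality uses $u_j\perp v_j$ and $1/\alpha_n+1/\beta_n=\sigma^2/(\beta_{n+1}-1)$. For $j\ge1$, substituting \eqref{eq:create} gives
\[
E_j=\frac{\|x_{j-1}\|^2}{\alpha_{n+1}}+\frac{\beta_{n+1}-1}{\beta_{n+1}^2}\|w_{j-1}\|^2
=E_{j-1}-\frac{\|w_{j-1}\|^2}{\beta_{n+1}^2}.
\]
At the two ends, $E_0=1/a_k$ and $E_{k-1}=\|w_k\|^2+\|w_{k-1}\|^2$. Since $\beta_0=\beta_1=1$, telescoping yields $\sum_{j=0}^k\|w_j\|^2/\beta_{k-j}^2=1/a_k$. With \eqref{eq:res} and \eqref{eq:free}, this proves:

\ThmUpper*

\section{A matching lower bound}\label{sec:lower}

Fix a $k$-step method with $o(N)$ queries. Alongside it we build an $\mathcal F$-measurable vector $y$ which, after every step, satisfies
\begin{equation}\label{eq:cert}
y^*b=1,\qquad y\perp AR.
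\end{equation}
Every $x\in R$ then has $y^*(b-Ax)=1$, so the final $y$ certifies that $\|r\|\ge1/\|y\|$. We start with $y=b$, and associate with $y$ the vectors
\[
s=\bar A^*y,\qquad t=P_L^\perp y.
\]
Since $\bar A=A$ on $R$, \eqref{eq:cert} gives $s\perp R$.

To each batch we add the right query $s$ and the left query $y$. The original method ignores the extra answers, while $R$, $L$, and $\mathcal F$ now refer to all queries. There are still $o(N)$ of them. In this section, $o(1)$ denotes a quantity tending to zero in probability. The norms of $y$, $s$, and $t$ start at one, and \eqref{eq:state} below shows inductively that they stay bounded in probability.

\subsection{Updating the certificate}

Let $Q=R'\cap R^\perp$ be the space of new right queries. It contains $s$. From $A^*y=s+\sigma P_R^\perp G^*t$ we obtain $A^*y=e+f$, where
\[
e=s+\sigma P_QG^*t\in Q,\qquad f=\sigma P_{R'}^\perp G^*t\perp R'.
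\]
The part $e$ violates \eqref{eq:cert} and must be removed now. The part $f$ can be exploited by the next batch, and we will remove a fraction of it in advance.

To remove $e$, set
\[
W=\spn\{b\}+R'+L'+AR,\qquad H=P_W^\perp G|_Q:Q\to W^\perp,\qquad z=-\sigma^{-1}H(H^*H)^{-1}e.
\]
The space $W$ is $\mathcal F$-measurable and has dimension $o(N)$. By Lemma~\ref{lem:cond}, $H$ is conditionally a Gaussian matrix with independent entries of variance $1/N$. It is conditionally independent of $e$, because $t\in W$. For $v\in Q$ we have
\[
z^*Av=\sigma z^*Hv=-e^*v=-y^*Av.
\]
Since also $z\perp W$, the vector $y+z$ satisfies \eqref{eq:cert} for $R'$. Moreover, $\EF\|e-s\|^2=\sigma^2\|t\|^2\dim Q/N$, so \eqref{eq:wishart} gives
\begin{equation}\label{eq:z}
\|z\|^2=\sigma^{-2}\|s\|^2+o(1).
\end{equation}

Next let $\tilde f$ be the projection of $f$ onto $(W+AQ)^\perp$. Given $\mathcal F$, the vector $f$ is an isotropic Gaussian on $(R')^\perp$ and is independent of $GP_Q$. Since $W+AQ$ contains $R'$ and has dimension $o(N)$,
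\begin{equation}\label{eq:f}
\|\tilde f\|^2=\sigma^2\|t\|^2+o(1),\qquad \|f-\tilde f\|=o(1).
\end{equation}
For a number $\theta\in[0,1]$ to be chosen, define
\[
y'=y+z-\theta\tilde f.
\]
This vector is determined by the answers, and it satisfies \eqref{eq:cert} for $R'$. Its three terms are orthogonal, because $y\in W$ and $z\in(W+AQ)\cap W^\perp$.

Now $y\in L'$, while $z$ and $\tilde f$ are orthogonal to $L'+R'$. Hence $t'=z-\theta\tilde f$. For any $v\perp L'+R'$ we have $P_{R'}^\perp(\bar A')^*v=v$. Since $s'\perp R'$ and $(\bar A')^*y=A^*y$, it follows that
\[
s'=P_{R'}^\perp(\bar A')^*y'=f+z-\theta\tilde f.
\]
Combining these identities with \eqref{eq:z} and \eqref{eq:f}, we find
\begin{equation}\label{eq:state}
\begin{aligned}
\|y'\|^2&=\|y\|^2+\|t'\|^2,\\
\|t'\|^2&=\sigma^{-2}\|s\|^2+\theta^2\sigma^2\|t\|^2+o(1),\\
\|s'\|^2&=\sigma^{-2}\|s\|^2+(1-\theta)^2\sigma^2\|t\|^2+o(1).
\end{aligned}
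\end{equation}
The choices made by the original method affect only the error terms.

\subsection{A conserved quantity}

When $n$ steps remain, consider
\[
\Phi=\|y\|^2+\alpha_n\|s\|^2+(\beta_n-1)\|t\|^2.
\]
Initially $\Phi=a_k$, and at the end $\Phi=\|y\|^2$. In the step after which $n$ steps remain, choose $\theta=\alpha_n/a_n$. Then $\beta_n\theta^2+\alpha_n(1-\theta)^2=\alpha_n\beta_n/a_n$, so \eqref{eq:state} and \eqref{eq:ab} give
\[
\Phi'=\|y\|^2+\frac{a_n}{\sigma^2}\|s\|^2+\frac{\sigma^2\alpha_n\beta_n}{a_n}\|t\|^2+o(1)=\Phi+o(1).
\]
The final certificate therefore has $\|y\|^2=a_k+o(1)$.

For an adjoint-free method we add only the right query $s$, and take $y'=y+z$. Now $L=\{0\}$, so $t=y$ and $s=P_R^\perp y$. Thus $t=y\in R'\subset W$, and the derivation of \eqref{eq:z} is unchanged. We get $s'=z$ and $\|y'\|^2=\|y\|^2+\|z\|^2$. After $k$ steps,
\[
\|y\|^2=1+\sigma^{-2}+\dots+\sigma^{-2k}+o(1)=\sigma^{-2k}h_k+o(1).
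\]
In both cases $\|r\|\ge1/\|y\|$, and we have proved:

\ThmLower*

\section{A growing number of products}\label{sec:finite}

When the number of products grows, the errors discarded above accumulate. To control them we follow the inverse of $\bar A$, weighted by its determinant. In this section $\sigma\le1$ and $m\le(N-2)/4$.

By orthogonalizing and padding with right queries, we may assume that the method makes exactly $m$ queries, one at a time, each a unit vector orthogonal to the earlier queries on its side. After $j$ queries, put
\[
\Delta=\det\bar A,\qquad X=P_R^\perp\bar A^{-1}.
\]
We add the subscript $j$ when needed. If $x\in R$, then $XAx=X\bar Ax=0$. Hence
\begin{equation}\label{eq:ratio}
\|r\|\ge\frac{\|\Delta_mX_mb\|}{\|\Delta_mX_m\|}.
\end{equation}

A right query $q$ adds $\sigma gq^*$ to $\bar A$, where $g=P_L^\perp Gq$. A left query $p$ adds $\sigma pg^*$, where $g=P_R^\perp G^*p$. Given $\mathcal F$, the vector $g$ is Gaussian with covariance $P_L^\perp/N$ or $P_R^\perp/N$, respectively. With $d=\Delta'/\Delta$ and $\Pi=I-qq^*$, the Sherman--Morrison formula gives
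\begin{align}
d&=1+\sigma q^*Xg, & dX'&=\Pi(dX-\sigma Xgq^*X) &&\text{(right)},\label{eq:right}\\
d&=1+\sigma g^*Xp, & dX'&=dX-\sigma Xpg^*X &&\text{(left)}.\label{eq:left}
\end{align}
In particular, $d\ne0$ almost surely, so $\bar A$ stays invertible. Also $\EF d=1$, so $\Delta_j$ is a martingale. The purpose of the weight is that $dX'$ is affine in $g$ or in $\bar g$.

The space $V=R+L+GR+G^*L$ has dimension at most $2j$ and contains the ranges of $M$ and $M^*$. Thus $X$ and $X^*$ are the identity on $V^\perp$, and they leave invariant every subspace containing $V$.

\subsection{The superlinear regime}

The numerator of \eqref{eq:ratio} is controlled by the following lemma, proved in Section~\ref{sec:onestep}.

\begin{lemma}\label{lem:log}
For $0\le j<m$, the next query, on either side, satisfies
\[
\EF\log\|\Delta'X'b\|\ge\log\|\Delta Xb\|+\log\sigma-(2j+3)/N.
\]
\end{lemma}

Summing over $j$ gives $\EE\log\|\Delta_mX_mb\|\ge m\log\sigma-m(m+2)/N$.

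For the denominator, note that $\Delta X=P_R^\perp\operatorname{adj}\bar A$. Lemma~\ref{lem:cond} and \eqref{eq:subh} show that $\operatorname{adj}\bar A=\EF\operatorname{adj}A$. An entry of $\operatorname{adj}A$ is a signed sum of distinct square-free monomials, of degree less than $N$, in the entries of $\sigma G$. The number of degree $l$ is $\binom{N-1}{l}l!$ for a diagonal entry and $\binom{N-2}{l-1}l!$ otherwise, and both numbers are at most $N^l$. The monomials are orthogonal and have second moments at most $N^{-l}$. Each entry therefore has second moment at most $N$. Thus $\EE\|\Delta_mX_m\|^2\le N^3$, and Jensen's inequality gives $\EE\log\|\Delta_mX_m\|\le\frac32\log N$.

For GMRES we use the Hessenberg model of \cite[Section 4]{CGT}. The Arnoldi matrix $H$ of $(G,b)$ has independent entries. Those on and above the diagonal are distributed like entries of $G$, and $NH_{j+1,j}^2$ has the law of $\Gamma_{N-j}$. Let $H_m$ be the leading $m\times m$ block. Using the normalized characteristic polynomial of $I+\sigma H_m$ as a residual polynomial gives
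\[
\|r^{(m)}\|\le\frac{\sigma^m\prod_{j=1}^mH_{j+1,j}}{|\det(I+\sigma H_m)|}.
\]
Here $\EE\log H_{j+1,j}\le\frac12\log(1-j/N)\le-j/(2N)$. Applying \eqref{eq:subh} to the Gaussian entries shows that $\EE\log|\det(I+\sigma H_m)|\ge0$. We conclude:

\ThmLong*

\subsection{Lower bounds at the critical scaling}

From now on in this section, $\sigma=1$ and $\varepsilon:=m/\sqrt N\le1/10$. For larger $\varepsilon$, Theorem~\ref{thm:finite} holds trivially with $C\ge10$. Define
\[
\Xi=XP_L^\perp,\qquad \phi=\|\Xi\|_F^2-N+2j+1,\qquad \psi=\|X\|_F^2-N+2j+1.
\]
Both $X$ and $\Xi$ have an identity block of size $N-2j$ as an orthogonal direct summand. Hence $\phi,\psi\ge1$, $\|\Xi\|^2\le\phi$, and $\|X\|^2\le\psi$. The next lemma is also proved in Section~\ref{sec:onestep}.

\begin{lemma}\label{lem:mom}
Let $\lambda=1+4\phi/N$. For a query on either side and any $\mathcal F$-measurable vector $v$,
\begin{gather*}
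\EF|d|^2\le\lambda,\qquad \EF\|dX'v\|^2\le\lambda\|Xv\|^2,\\
\EF|d|^2\phi'\le\lambda(\phi+2),\qquad \EF|d|^2\psi'\le\lambda(\psi+\phi+2).
\end{gather*}
\end{lemma}

Let $\tau$ be the first $j$ for which $\phi_j>\sqrt N$ or $j=m$. Before time $\tau$ we have $\lambda\le1+4/\sqrt N$. Since $\Delta_0=\phi_0=\psi_0=1$, induction on the stopped processes gives
\begin{equation}\label{eq:stop}
\begin{aligned}
\EE|\Delta_\tau|^2&\le e^{4\varepsilon}, & \EE\|\Delta_\tau X_\tau b\|^2&\le e^{4\varepsilon},\\
\EE|\Delta_\tau|^2\phi_\tau&\le e^{4\varepsilon}(2m+1),\qquad & \EE|\Delta_\tau|^2\psi_\tau&\le e^{4\varepsilon}(m+1)^2.
\end{aligned}
\end{equation}
We claim that, for every method,
\begin{equation}\label{eq:good}
\PP[\mathcal E]\ge1-C\varepsilon,\qquad
\mathcal E:=\{\tau=m,\ |\Delta_\tau|\ge\tfrac12,\ \|\Delta_\tau X_\tau b\|\ge\tfrac12\}.
\end{equation}
First, $\EE\Delta_\tau=1$, so $\EE|\Delta_\tau-1|^2\le e^{4\varepsilon}-1$ and $\PP[|\Delta_\tau|<\frac12]\le C\varepsilon$. Second, if $\tau<m$ and $|\Delta_\tau|\ge\frac12$, then $|\Delta_\tau|^2\phi_\tau>\sqrt N/4$. By \eqref{eq:stop}, this has probability at most $C\varepsilon$. Third, let $U=\|\Delta_\tau X_\tau b\|^2$. Lemma~\ref{lem:log} gives $\EE\log U\ge-6\varepsilon^2$, and hence $\EE(U-1-\log U)\le C\varepsilon$. The function $U-1-\log U$ is nonnegative and exceeds $\frac12$ for $U<\frac14$. So $\PP[U<\frac14]\le C\varepsilon$, which proves \eqref{eq:good}.

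On $\mathcal E$, inequality \eqref{eq:ratio} gives $\|r\|^{-2}\le4|\Delta_\tau|^2\psi_\tau$. Markov's inequality and \eqref{eq:stop} now prove part (a) of Theorem~\ref{thm:finite}. An adjoint-free method has $\Xi=X$ and $\psi=\phi$, so the same argument proves part (b).

\subsection{A method attaining the critical rate}

For part (c) we use an adaptive variant of \eqref{eq:alg}. The method maintains an $\mathcal F$-measurable vector $\rho$, which is its predicted residual, and sets
\[
x=\bar A^{-1}(b-\rho),\qquad \xi=P_R^\perp x=X(b-\rho),\qquad w=P_L^\perp\rho.
\]
If $\xi=0$, then $x\in R$ and the true residual equals $\rho$. For weights $\alpha\ge0$ and $\beta\ge1$, put
\[
\Psi(\alpha,\beta)=\|P_L\rho\|^2+\|\xi\|^2/\alpha+\|w\|^2/\beta.
\]
The value $\alpha=0$ will occur only when $\xi=0$, and the middle term is then omitted. We describe two moves, each in terms of the weights $(\alpha,\beta)$ in force after it. If the vector to be queried vanishes, any admissible unit vector is queried instead.

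\emph{Right move.} Query $q=\xi/\|\xi\|$ and set
\[
\rho'=\rho-\mu\|\xi\|g,\qquad \mu=\beta/(\alpha+\beta).
\]
By \eqref{eq:right}, $dX'(b-\rho)=-\|\xi\|\Pi\Xi g$ and $dX'g=\Pi\Xi g$. Therefore
\[
d\xi'=-(1-\mu)\|\xi\|\Pi\Xi g,\qquad w'=w-\mu\|\xi\|g,\qquad P_L\rho'=P_L\rho.
\]
Since $d=1+q^*\Xi g$, the Gaussian moment formulas give
\[
\EF\|\Xi g\|^2\le1+\phi/N,\qquad \EF|d|^2\|g\|^2\le1+2\phi/N,\qquad \EF|d|^2g=\Xi^*q/N,
\]
and $\EF|d|^2\le1+\phi/N$. As $\|\Xi^*q\|\le\phi$, we obtain $\EF\|dw'\|^2\le\lambda(\|w\|^2+\mu^2\|\xi\|^2)$. Finally, $(1-\mu)^2/\alpha+\mu^2/\beta=1/(\alpha+\beta)$, with the first term absent if $\alpha=0$. Thus
\begin{equation}\label{eq:rmove}
\EF|d|^2\Psi'(\alpha,\beta)\le\lambda\Psi(\alpha+\beta,\beta).
\end{equation}
If $\alpha=0$, then $\mu=1$ and $\xi'=0$, as required.

\emph{Left move.} Here $\alpha>0$. Query $p=w/\|w\|$. Let $W=V+\spn\{b,\rho,p\}$, and set
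\[
v=\frac{P_W^\perp g}{\|P_W^\perp g\|^2},\qquad \tilde\beta=1+\frac{\alpha\beta}{\alpha+\beta},\qquad \gamma=1-\frac1{\tilde\beta},\qquad \rho'=\rho-\gamma\|w\|(p+v).
\]
We have $Xv=v$ and $g^*v=1$. So \eqref{eq:left} gives $X'p=Xp/d$ and $X'v=v-Xp/d$, whence $X'(p+v)=v$. Therefore
\[
\xi'=X'(b-\rho)+\gamma\|w\|v,\qquad w'=-\gamma\|w\|v,\qquad P_{L'}\rho'=P_L\rho+(1-\gamma)w.
\]
Both sums are orthogonal, the first because $X'(b-\rho)\in W$. The number $d$ depends only on $P_Wg$, so it is conditionally independent of $v$. Also $\EF\|v\|^2\le N/(N-2j-4)$. Using Lemma~\ref{lem:mom} for the vector $b-\rho$, and the identity $(1-\gamma)^2+\gamma^2(1/\alpha+1/\beta)=1/\tilde\beta$, we get
\begin{equation}\label{eq:lmove}
\EF|d|^2\Psi'(\alpha,\beta)\le\frac{\lambda N}{N-2j-4}\,\Psi(\alpha,\tilde\beta).
\end{equation}

It suffices to treat odd $m=2k-1$. Alternate the moves, beginning and ending with a right move. Take the final weights to be $(0,1)$, so that the final value of $\Psi$ is $\|r\|^2$. Define the earlier weights backwards by the right sides of \eqref{eq:rmove} and \eqref{eq:lmove}. Before the last move they are $(1,1)=(\alpha_1,\beta_1)$. Going back through each further pair of moves replaces $(\alpha,\beta)$ by $(\alpha+\tilde\beta,\tilde\beta)$. If $\alpha\ge\alpha_n$ and $\beta\ge\beta_n$, then $\tilde\beta\ge\beta_{n+1}\ge\beta_n$, and so $\alpha+\tilde\beta\ge\alpha_{n+1}$. The initial weights thus satisfy $\alpha+\beta\ge a_k$.

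Start from $\rho=\beta b/(\alpha+\beta)$. By Theorem~\ref{thm:rates}, the initial value of $\Psi$ is $1/(\alpha+\beta)\le25/(k+1)^2$. Before time $\tau$, the factors in \eqref{eq:rmove} and \eqref{eq:lmove} are at most $1+C/\sqrt N$. Hence $\EE|\Delta_\tau|^2\Psi_\tau\le C/m^2$. On $\mathcal E$ we have $\|r\|^2\le4|\Delta_\tau|^2\Psi_\tau$, so Markov's inequality and \eqref{eq:good} give part (c). This completes the proof of:

\ThmFinite*

\section{Deferred proofs}

\subsection{Proof of the rate estimates}\label{sec:rates}

\ThmRates*

\begin{proof}
Let $\sigma\le1$ and put $\hat a_n=\sigma^{2n}a_n$. Then
\[
\hat a_{n+1}=\hat a_n+\sigma^{2n+2}\beta_{n+1},\qquad
\hat a_n\beta_{n+1}=\sum_{i=0}^n\sigma^{2(n-i)}\hat a_i.
\]
So $\hat a_n$ increases, and $\beta_{n+1}\le h_n$. Since $h_{n+1}=h_n+\sigma^{2n+2}$, induction gives $\hat a_n\le h_n^2$.

Suppose that $\hat a_i\ge h_i^2/25$ for all $i\le n$, as holds for $n=0$. By the rearrangement inequality, with $h_{-1}=0$,
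\[
\sum_{i=0}^n\sigma^{2(n-i)}h_i^2\ge\sum_{i=0}^n\sigma^{2i}h_i^2=\sum_{i=0}^n(h_i-h_{i-1})h_i^2\ge\frac{h_n^3}{3}.
\]
Therefore
\[
\hat a_{n+1}^2\ge\hat a_n^2+2\sigma^{2n+2}\hat a_n\beta_{n+1}
\ge\frac{h_n^4+\frac{50}{3}\sigma^{2n+2}h_n^3}{625}\ge\frac{h_{n+1}^4}{625},
\]
because $(h+\delta)^4\le h^4+15\delta h^3$ for $0\le\delta\le h$. This proves the two-sided bound.

Let $\sigma=1$ and $S_n=a_0+\dots+a_n$. The lower and upper limits $l$ and $u$ of $a_n/n^2$ are positive and finite. We have
\[
a_{n+1}^2-a_n^2=2S_n+\beta_{n+1}^2=2S_n+O(n^2).
\]
Since $S_n\le(u+o(1))n^3/3$, summation gives $u^2\le u/6$. In the same way $l^2\ge l/6$. Hence $l=u=1/6$.

Let $\sigma>1$. From \eqref{eq:a} and the monotonicity of $a_n$,
\[
a_n^2\le\sigma^{-2}a_n^2+S_n\le a_{n+1}^2.
\]
The first inequality gives $a_n\le(n+1)/(1-\sigma^{-2})$. The second gives $a_n\ge(n+1)/4$ by induction. So the lower and upper limits $l$ and $u$ of $a_n/n$ are positive and finite. The same two inequalities then give $(1-\sigma^{-2})u^2\le u/2$ and $(1-\sigma^{-2})l^2\ge l/2$. Hence $l=u=1/(2(1-\sigma^{-2}))$.
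\end{proof}

\subsection{Proofs of the one-query estimates}\label{sec:onestep}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
We may assume that $Xb\ne0$. For a left query, \eqref{eq:left} and \eqref{eq:subh} give $\EF\log\|dX'b\|\ge\log\|Xb\|$, which suffices.

For a right query, let $W=V+\spn\{b,q\}$, and write $g=g_1+g_2$ with $g_1\in W$ and $g_2\perp W$. These parts are conditionally independent. The vector $dX'b$ is affine in $g_1$. At $g_1=0$ it equals the orthogonal sum $\Pi Xb-\sigma(q^*Xb)g_2$. Put $\omega=|q^*Xb|^2/\|Xb\|^2\in[0,1]$. By \eqref{eq:subh} and concavity of the logarithm,
\[
\EF\log\frac{\|dX'b\|^2}{\|Xb\|^2}\ge\EF\log\big(1-\omega+\omega\sigma^2\|g_2\|^2\big)\ge\omega\,\EF\log\big(\sigma^2\|g_2\|^2\big).
\]
Since $\dim W\le2j+2$ and $2j+3\le N/2$,
\[
\EF\log\|g_2\|^2\ge-\log\EF\|g_2\|^{-2}\ge\log\Big(1-\frac{2j+3}{N}\Big)\ge-\frac{2(2j+3)}{N}.
\]
The claim follows because $\omega\le1$ and $\log\sigma\le0$.
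\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $\eta=\|\Xi^*q\|^2$ for a right query and $\eta=\|\Xi p\|^2$ for a left query. In both cases $\eta\le\phi$, and $\lambda_0:=\EF|d|^2=1+\eta/N$. Let $B$ be an $\mathcal F$-measurable matrix or vector.

For a right query, $Xg=\Xi g$, and expanding \eqref{eq:right} gives
\[
\EF\|dX'B\|_F^2=\lambda_0\|\Pi XB\|_F^2+\frac{\|\Pi\Xi\|_F^2}{N}\|q^*XB\|^2-\frac2N\operatorname{Re}\big(q^*\Xi\Xi^*\Pi XBB^*X^*q\big).
\]
Since $\|\Xi\|_F^2\le N+\phi$ and $\|\Xi\|^2\le\phi$, this implies
\begin{equation}\label{eq:mr}
\EF\|dX'B\|_F^2\le\lambda_0\|XB\|_F^2+\frac{3\phi}{N}\|XB\|^2.
\end{equation}
For a left query, $Xp=\Xi p$, and expanding \eqref{eq:left} gives
\begin{equation}\label{eq:ml}
\EF\|dX'B\|_F^2=\Big(\lambda_0+\frac\eta N\Big)\|XB\|_F^2-\frac2N\|B^*X^*\Xi p\|^2\le\Big(\lambda_0+\frac\eta N\Big)\|XB\|_F^2.
\end{equation}
Taking $B=v$ proves the estimate for $\|dX'v\|$.

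For the last two estimates we subtract $\lambda_0(N-2j-3)$ from \eqref{eq:mr} or \eqref{eq:ml}. With $B=I$ this gives
\[
\EF|d|^2\psi'\le\lambda_0(\psi+2)+\max\Big\{\frac{3\phi\psi}{N},\ \frac{\eta(N+\psi)}{N}\Big\}\le\lambda(\psi+\phi+2).
\]
Now take $B=P_{L'}^\perp$, so that $X'B=\Xi'$. For a right query $XB=\Xi$, and \eqref{eq:mr} is at most $\lambda_0\|\Xi\|_F^2+3\phi^2/N$. For a left query $\|XB\|_F^2=\|\Xi\|_F^2-\eta$, and \eqref{eq:ml} is at most
\[
\lambda_0\|\Xi\|_F^2+\eta\big(\|\Xi\|_F^2/N-1\big)\le\lambda_0\|\Xi\|_F^2+\phi^2/N.
\]
In both cases $\EF|d|^2\phi'\le\lambda_0(\phi+2)+3\phi^2/N\le\lambda(\phi+2)$.
\end{proof}

\appendix
\section{Does LSQR already attain the optimal rate?}\label{sec:lsqr}

At $\sigma=1$ it does not. After $k$ iterations, the LSQR residual norm is the minimum of $\|p(AA^*)b\|$ over polynomials of degree at most $k$ with $p(0)=1$. Let $\nu$ be the limiting spectral distribution of $AA^*$. It is supported in $[0,9]$, since $\|I+c\|\le3$. By \cite[Theorem 1.1]{DS}, its Stieltjes transform $s(z)=\int(t-z)^{-1}\,\mathrm d\nu(t)$ satisfies $1/s=1/(1+s)-(1+s)z$, that is,
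\[
z\,s(z)\,(1+s(z))^2=-1.
\]
This gives $|s(z)|\le C|z|^{-1/3}$ for $|z|\le10$. It also gives $zs(z)^3\to-1$ as $z\to0$ in $\mathbb C\setminus[0,\infty)$. Since $s$ is continuous there and positive on the negative axis, $s(z)\sim(-z)^{-1/3}$ with the principal branch. By Stieltjes inversion, $\nu$ has a density which is at most $Ct^{-1/3}$ on $(0,9]$ and at least $t^{-1/3}/C$ on some interval $(0,t_0)$.

The Jacobi polynomial $P_j^{(-1/3,0)}(1-2t)$ has value $\binom{j-1/3}{j}$ at zero and squared norm $1/(2j+2/3)$ for the weight $t^{-1/3}$ on $[0,1]$ \cite[Chapter IV]{Sze}. Hence
\[
\min_{\substack{\deg p\le k\\ p(0)=1}}\int_0^1|p(t)|^2t^{-1/3}\,\mathrm dt
=\Bigg(\sum_{j=0}^k\Big(2j+\frac23\Big)\binom{j-1/3}{j}^2\Bigg)^{-1},
\]
which has order $k^{-4/3}$. Rescaling to $[0,t_0]$ and to $[0,9]$ shows that the corresponding minimum for $\nu$ has the same order.

For fixed $k$, the Gram matrix of the vectors $(AA^*)^jb$, $0\le j\le k$, converges in probability to the moment matrix of $\nu$, by \eqref{eq:free} and polarization. That matrix is nonsingular, so the minima converge as well. The limiting LSQR residual therefore has order $k^{-2/3}$.

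\end{document}
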